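# Feature Selection for Linear SVM on All but a δ Fraction of the Data: A Tight Exponential Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul, Magdon-Ismail and Drineas showed that $O(\rho/\epsilon^2)$ rescaled features preserve the ratio $B^2/\gamma^2$ of squared radius to squared margin for data of rank $\rho$. They asked whether the rank can be replaced by the number of support vectors. We determine how far the rank can be removed when a fraction $\delta$ of the points may be discarded. For separable data with $B/\gamma\le\kappa$, the optimal number of features is
$$\kappa^2\,(1+1/\epsilon)^{1/\delta},$$
up to factors polynomial in $1/\delta$ and $1+1/\epsilon$. The upper bound is unsupervised and does not depend on the rank, the dimension or the number of points. The lower bound holds for every supervised method, on data with two support vectors. Both bounds rest on one identity for the time that a compound Poisson average spends above a given level.

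## 1 Introduction

Feature selection for the linear Support Vector Machine (SVM) keeps a few columns of the data matrix, rescales them, and trains on the result. Paul, Magdon-Ismail and Drineas [1] proved two guarantees for it. A number of features proportional to the rank preserves the margin and the radius of all the data. A number proportional to the number of support vectors preserves the margin of the support vectors alone. Their closing question is whether the second number can give a guarantee of the first kind.

These two guarantees cover all of the points and possibly very few of them. We study the guarantees in between, which cover a fraction $1-\delta$ of the points. The rank becomes irrelevant as soon as $\delta>0$. It is replaced by an exponential in $1/\delta$, whose base we find exactly.

**SVM basics.** The data are points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$. We assume that both labels occur and that the classes are linearly separable. The margin $\gamma$ is the largest number such that $y_i(w^Tx_i+b)\ge\gamma$ for all $i$, for some unit vector $w$ and offset $b$. The radius $B$ is that of the smallest ball containing the points. Margin bounds on the out-of-sample error involve $B^2/\gamma^2$ and the fraction of points that violate the margin [3], so it is natural to trade one against the other.

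**Our Contributions.** Consider data with $B/\gamma\le\kappa$. We ask for rescaled features under which $B^2/\gamma^2$ grows by a factor of at most $1+\epsilon$, once at most $\delta n$ points are discarded. Let $r_{\rm sup}(\kappa,\epsilon,\delta)$ be the worst-case number of features needed when the labels may be used. Let $r_{\rm uns}(\kappa,\epsilon,\delta)$ be the number needed when they may not. Section 2 gives formal definitions.

**Theorem 1.** *Let $\kappa\ge12$, $\epsilon>0$ and $0<\delta\le1/20$, and put $A=1+1/\epsilon$. Then*
$$\frac{\delta^2}{2000\,A^{17}}\cdot\kappa^2A^{1/\delta}\ \le\ r_{\rm sup}(\kappa,\epsilon,\delta)\ \le\ r_{\rm uns}(\kappa,\epsilon,\delta)\ \le\ 30\,(8/\delta)^{12}A^{13}\cdot\kappa^2A^{1/\delta}.$$

We have not optimized the polynomial factors. For fixed $\epsilon$, the theorem and its proof have three consequences.

- With $r$ features, the fraction of points that must be discarded is $(1+o(1))\ln(1+1/\epsilon)/\ln(r/\kappa^2)$ as $r/\kappa^2\to\infty$. Labels do not improve even the leading constant.
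- The hard instances have two support vectors. So the question of [1] has a negative answer for every constant distortion, even if $B/\gamma\le12$ and a vanishing fraction of the points may be discarded.
- On the hard instances, $O(\rho)$ features lose no points, by [1]. Some budget of order $\rho/\log^5\rho$ already forces the loss of a fraction $(1-o(1))\ln(1+1/\epsilon)/\ln\rho$.

The reason for the exponential is as follows. Sample $r$ features, and consider a point whose norm is spread over a fraction $t$ of the coordinates. If $t\gg1/r$, the sample estimates the norm well. If $t\ll1/r$, the sample usually misses those coordinates, which only shrinks the norm. So the point is at risk only when $r$ is near $1/t$.

We show that for every point, the total risk over all values of $\ln r$ is at most $\ln(1+1/\epsilon)$. A log-uniform sample size then gives the upper bound. For the lower bound, we give the points log-uniform densities $t$. We show that no choice of weights, hyperplane or center reduces their total risk below the same constant, apart from small errors.

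**Related Work.** The closest result is [1], which uses the sparsification theorem of Batson, Spielman and Srivastava [2]. We know of no earlier dimension-free upper bound, or exponential lower bound, for the problem studied here.

If linear combinations of features are allowed, the usual random projection argument [4] gives our guarantee in $O(\kappa^2\epsilon^{-2}\log(1/\delta))$ dimensions, for $\epsilon\le 1$. Insisting on original features therefore changes the dependence on $1/\delta$ from logarithmic to exponential.

Sparse approximations of a linear predictor [5] preserve most of its predictions, but do not control the radius after rescaling. Column sampling with stable-rank or ridge guarantees [6, 7] removes the rank from spectral approximation, but does not bound the norms of individual points within $1+\epsilon$. The dimension-free bounds of [8] concern sampling points rather than features. Exempting a fraction of the data is known as slack in metric embeddings [9].

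Our algorithm combines length-squared sampling [10] with a one-sided barrier. The barrier comes from [2], its randomized use from [11], and its variational form from [12]; see [6] for replacing the dimension by a trace. Lemma 1 belongs to classical fluctuation theory [13, 14], and we prove it only for completeness.

## 2 Background

**Notation:** $X\in\mathbb R^{n\times d}$ has rows $x_i^T$ and rank $\rho$. The standard basis vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. For nonnegative weights $\pi$, we write $\langle f,z\rangle_\pi=\sum_j\pi_jf_jz_j$ and $\|f\|_\pi^2=\langle f,f\rangle_\pi$. A variable is *log-uniform* on $[t_0,t_1]$ if its logarithm is uniform on $[\ln t_0,\ln t_1]$. Throughout, $A=1+1/\epsilon$.

**Matrix Sampling Formalism:** A *selection* of $r$ features is a matrix $R\in\mathbb R^{d\times r}$ whose columns are positive multiples of standard basis vectors. It maps $x_i$ to $R^Tx_i$.

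We call $R$ *$(\epsilon,\delta)$-accurate* if there are a ball of radius $\tilde B$, a vector $\tilde w$ with $\|\tilde w\|\le1$, an offset $\tilde b$ and a number $\tilde\gamma>0$ such that:

1. $\tilde B^2/\tilde\gamma^2\le(1+\epsilon)B^2/\gamma^2$;
2. for all but at most $\delta n$ indices $i$, the point $R^Tx_i$ lies in the ball and $y_i(\tilde w^TR^Tx_i+\tilde b)\ge\tilde\gamma$.

The points that meet both requirements in item 2 are *retained*.

The number $r_{\rm sup}(\kappa,\epsilon,\delta)$ is the least $r$ such that every labeled data set with $B/\gamma\le\kappa$ has an accurate selection of at most $r$ features. The number $r_{\rm uns}(\kappa,\epsilon,\delta)$ is the least $r$ such that every $X$ has a single selection of at most $r$ features that is accurate for all labelings with $B/\gamma\le\kappa$. Clearly $r_{\rm sup}\le r_{\rm uns}$.

**Standard Facts:**

- **(F1) Ruin from zero capital** [14, 15]. Let $J$ be a compound Poisson process with positive jumps and $\mathbb EJ(1)=m<x$. Then $\Pr(J(t)>xt\text{ for some }t>0)=m/x$.
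- **(F2) Uniform convergence** [16]. Consider a class of sets of VC-dimension $k$. With probability at least $0.9$, a sample of $O(k/\tau^2)$ independent points gives every set in the class an empirical frequency within $\tau$ of its probability.
- **(F3) Nested ellipsoids.** If $UU^T\preceq WW^T$ and $\|w\|\le1$, then $Uw=Ww'$ for some $\|w'\|\le1$. This follows by comparing the support functions of the two ellipsoids.

## 3 Our main tools

**Time Spent Above a Level.** The next lemma is used in both bounds.

**Lemma 1.** *Let $N_j$ be finitely many independent Poisson processes with rates $p_j>0$, and let $\beta_j>0$. Put $Y(t)=\sum_j\beta_jN_j(t)/t$ and $m=\sum_jp_j\beta_j$. For every measurable $\psi\ge0$ that vanishes on $[0,m]$, and every $j$,*
$$\int_0^\infty\mathbb E\,\psi(Y(t))\,\frac{dt}t=\int_m^\infty\frac{m\,\psi(x)}{x(x-m)}\,dx,\tag{1}$$
$$\int_0^\infty\mathbb E\Big[\psi(Y(t))\,\frac{N_j(t)}{p_jt}\Big]\frac{dt}t=\int_m^\infty\frac{\psi(x)}{x-m}\,dx.\tag{2}$$
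*In particular, for $D>m$,*
$$\int_0^\infty\Pr(Y(t)>D)\,\frac{dt}t=\ln\frac D{D-m}.\tag{3}$$

*Proof.* Let $J(t)=\sum_j\beta_jN_j(t)$. For $\beta\ge0$, let $V_\beta(x)$ be the number of times $t>0$ at which $xt-J(t)=\beta$. Between jumps, $(\beta+J(t))/t$ has the form $c/t$. Intervals with $c=0$ contribute nothing below. Substituting $x=c/t$ on each of the others gives
$$\int_0^\infty\psi\Big(\frac{\beta+J(t)}t\Big)\frac{dt}t=\int_m^\infty\psi(x)V_\beta(x)\,\frac{dx}x.\tag{4}$$

Fix $x>m$. The process $xt-J(t)$ has no upward jumps and tends to $+\infty$. Almost surely, none of its jumps starts or ends at level $\beta$, because such a jump would occur in a fixed countable set of times. So after a visit to level $\beta$, the process visits again if and only if it later falls below $\beta$. By the strong Markov property and (F1), this has probability $m/x$.

Level $0$ is first visited at time $0$, which is not counted. A level $\beta>0$ is almost surely visited at a positive time. Summing geometric series gives
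$$\mathbb EV_0(x)=\frac m{x-m},\qquad\mathbb EV_\beta(x)=\frac x{x-m}\quad(\beta>0).$$
Taking expectations in (4) with $\beta=0$ proves (1).

A Poisson variable $N$ of mean $\mu$ satisfies $\mathbb E[Ng(N)]=\mu\,\mathbb Eg(N+1)$. The expectation in (2) therefore equals $\mathbb E\,\psi((\beta_j+J(t))/t)$, and (4) with $\beta=\beta_j$ proves (2). Finally, (3) is (1) for the indicator of $(D,\infty)$. ∎

The right side of (3) depends on the jump sizes only through $m$. This is what defeats nonuniform rescaling in the lower bound. We must also rule out any real gain from moving the center of the ball.

A *spike vector of density $t$* is a random vector $f(t)\in\mathbb R^d$ with entries
$$f_j(t)=\sigma_j\sqrt{N_j(t)/t}.$$
Here the $\sigma_j$ are uniform signs, the $N_j$ are Poisson processes of rate one, and all are independent.

**Lemma 2.** *Let $0\le\pi_j\le\theta$, with at most $r$ of the $\pi_j$ nonzero, and suppose that $m=\sum_j\pi_j$ lies in $(0,D)$. For every $z\in\mathbb R^d$ and $0<t_0<t_1$,*
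$$\int_{t_0}^{t_1}\Pr\big(\|f(t)-z\|_\pi^2>D\big)\frac{dt}t\ \ge\ \ln\frac D{D-m}-\frac{2\theta}{D-m}-rt_0-\frac{m\theta}{(D-m)^2\,t_1}.$$

*Proof.* Put $Y(t)=\|f(t)\|_\pi^2=\sum_j\pi_jN_j(t)/t$. Let $E_t$ be the event that $Y(t)>D$ and $\|f(t)-z\|_\pi^2\le D$. The probability in the statement is at least $\Pr(Y(t)>D)-\Pr(E_t)$.

We have $\Pr(Y(t)>D)\le\Pr(Y(t)>0)\le rt$. Chebyshev's inequality also gives $\Pr(Y(t)>D)\le m\theta/((D-m)^2t)$. Use the first bound below $t_0$ and the second above $t_1$. By (3),
$$\int_{t_0}^{t_1}\Pr(Y(t)>D)\frac{dt}t\ge\ln\frac D{D-m}-rt_0-\frac{m\theta}{(D-m)^2\,t_1}.$$

Let $\zeta=\|z\|_\pi^2$. If $\zeta=0$, then $E_t$ is empty. Otherwise, $E_t$ implies $2\langle f(t),z\rangle_\pi\ge Y(t)-D+\zeta$. Given the counts $N_j(t)$, the variable $\langle f(t),z\rangle_\pi$ is symmetric, with variance $\sum_j\pi_j^2z_j^2N_j(t)/t$. By symmetry and Chebyshev's inequality,
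$$\Pr(E_t)\le2\sum_j\pi_j^2z_j^2\ \mathbb E\Big[\frac{\mathbf 1\{Y(t)>D\}}{(Y(t)-D+\zeta)^2}\cdot\frac{N_j(t)}t\Big].$$
Now apply (2) and $\sum_j\pi_j^2z_j^2\le\theta\zeta$:
$$\int_0^\infty\Pr(E_t)\frac{dt}t\le2\theta\zeta\int_D^\infty\frac{dx}{(x-D+\zeta)^2(x-m)}\le\frac{2\theta}{D-m}.\qquad∎$$

**Two-Clock Sampling.** Our algorithm draws most features from a fixed distribution, so that Lemma 1 applies to them. A slow second stream of adaptive draws keeps the selection from losing any important direction.

Let $v_1,\dots,v_d$ be vectors in a Euclidean space, with $M=\sum_jv_jv_j^T$ and $0\prec M\preceq I$. For $\alpha>0$ and symmetric $Z$, define
$$F(Z)=\min\big\{u+\alpha^2\operatorname{tr}\big(M(uI-Z)^{-1}\big):\ u\ge0,\ u>\lambda_{\max}(Z)\big\}.$$
The objective is strictly convex in $u$. It diverges as $u\downarrow\lambda_{\max}(Z)$ and as $u\to\infty$. So the minimizer $u(Z)$ exists, is unique, and is continuous in $Z$. Put $G(Z)=(u(Z)I-Z)^{-1}$.

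> **Algorithm 1: Two-Clock Sampling**
>
> **Input:** vectors $v_j$, probabilities $p_j>0$ summing to one, a rate $\eta\in(0,1]$ and a horizon $T>0$.
>
> **Output:** weights $s_j\ge0$ and a selection $R$.
>
> 1. Set $\alpha=\sqrt{T/\eta}$ and $s=0$. At time $t$, write $Z(t)=tM-T\sum_js_jv_jv_j^T$, using the current weights.
> 2. Run two independent Poisson clocks on $[0,T]$: a *base clock* of rate $1$ and a *barrier clock* of rate $\eta$.
> 3. When a clock rings at time $t$:
>    - Let $G=G(Z(t-))$ and $p'_j=v_j^TGv_j/\operatorname{tr}(MG)$.
>    - Draw $j$ from $p$ if the base clock rang, and from $p'$ otherwise.
>    - Increase $s_j$ by $1/(T\mu_j)$, where $\mu_j=p_j+\eta p'_j$.
> 4. Return $s$ and the matrix $R$ with one column $\sqrt{s_j}\,e_j$ for each $s_j>0$.

**Lemma 3.** *For every $\xi>0$, the output of Algorithm 1 satisfies $\sum_js_jv_jv_j^T\succeq M-\xi I$, except with probability at most $(3/\xi)\sqrt{\operatorname{tr}M/(\eta T)}$.*

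*Proof.* Write $k=\operatorname{tr}M$. We have $F(Z)\ge\max\{0,\lambda_{\max}(Z)\}$ and $F(0)=2\alpha\sqrt k$.

By the envelope theorem, $F$ is continuously differentiable, with gradient $P=\alpha^2GMG$, where $G=G(Z)$. At the minimizer, the derivative of the objective in $u$ is $1-\operatorname{tr}P$, and it is nonnegative. So $\operatorname{tr}P\le1$. Together with $M\preceq I$ and the Cauchy–Schwarz inequality, this gives
$$\operatorname{tr}(PM)\le1,\qquad\operatorname{tr}(MG)\le\sqrt{k\operatorname{tr}(GMG)}\le\sqrt k/\alpha.$$

Keeping $u=u(Z)$ fixed and applying the Sherman–Morrison formula, we get
$$F\big(Z-v_jv_j^T/\mu_j\big)\le F(Z)-\frac{v_j^TPv_j}{\mu_j+v_j^TGv_j}.$$
The process $Z(t)$ moves with velocity $M$ and jumps by $-v_jv_j^T/\mu_j$ at rate $\mu_j$. Since $\operatorname{tr}(PM)=\sum_jv_j^TPv_j$ and $\mu_j\ge\eta p_j'$, its generator $\mathcal L$ satisfies
$$\mathcal LF(Z)\le\sum_jv_j^TPv_j\cdot\frac{v_j^TGv_j}{\mu_j+v_j^TGv_j}\le\frac{\operatorname{tr}(PM)\operatorname{tr}(MG)}\eta\le\frac{\sqrt k}{\alpha\eta}.$$

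The total jump rate is constant, the jumps are bounded because $\mu_j\ge p_j$, and the gradient of $F$ is bounded. Dynkin's formula therefore applies, and
$$\mathbb EF(Z(T))\le2\alpha\sqrt k+\frac{T\sqrt k}{\alpha\eta}=3\sqrt{kT/\eta}.$$
The claimed matrix inequality fails only if $\lambda_{\max}(Z(T))>\xi T$. Markov's inequality finishes the proof. ∎

## 4 Theoretical Analysis

Theorem 1 follows from Theorems 2 and 3. We treat the supervised setting first.

### 4.1 Supervised Feature Selection needs exponentially many features

**Theorem 2.** *Let $\kappa\ge12$, $\epsilon>0$ and $0<\delta\le1/20$, and put $r_*=\kappa^2\delta^2A^{1/\delta-17}/2000$. There is a data set with $B/\gamma\le\kappa$ and exactly two support vectors on which every $(\epsilon,\delta)$-accurate selection has more than $r_*$ features. It has $d=O((\kappa^2+r_*)A^2/\delta^5)$ and $n=O(d/\delta^5)$.*

*Proof.* Set
$$h=\lfloor\kappa^2/17\rfloor,\qquad a=\frac1{2\sqrt h},\qquad\omega=\frac\delta{5A},\qquad L=\max\Big\{1,\ \frac{(1-16\delta)(\ln A-3\delta)}\delta\Big\},$$
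$$t_1=\frac{4A}{h\delta},\qquad t_0=t_1e^{-L},\qquad r_0=\frac\delta{t_0}=\frac{h\delta^2e^L}{4A},\qquad d=\Big\lceil\frac{4(1/t_0+4h)}{\omega^2\delta^2}\Big\rceil.$$
Then $h\ge8$, $h\ge\kappa^2/20$ and $e^L\ge e^{-3}A^{1/\delta-16}$, so $r_0\ge r_*$. Also $r_0=O(\kappa^2+r_*)$, which gives the bound on $d$. We show that an accurate selection needs more than $r_0$ features.

*Step 1: the data.* We write each point as $x=f/\sqrt d$ and specify $f$. A *probe* is a uniform vector in $\{-1,1\}^d$. A *spike* is a spike vector whose density is log-uniform on $[t_0,t_1]$. Call $f$ *good* if
$$\frac1d\sum_jf_j^2\le1+\omega\qquad\text{and}\qquad\frac1d\sum_jf_j<\omega a.$$
For both distributions, the first average has mean $1$ and variance at most $1/(dt_0)$. The second has mean $0$ and variance $1/d$. By Chebyshev's inequality, $f$ fails to be good with probability at most $\delta^2/4$.

Let $n=\lceil Cd/\delta^5\rceil$, for a large absolute constant $C$. The data are as follows.

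| vector $f$ | number of points | label |
|---|---|---|
| $a\mathbf 1$ | $\lfloor\delta n\rfloor+1$ | $+1$ |
| $(1-\omega)a\mathbf 1$ | $1$ | $+1$ |
| $\omega a\mathbf 1$ | $1$ | $-1$ |
| independent probes | $\lceil12\delta n\rceil$ | $-1$ |
| independent spikes | the rest, at least $(1-14\delta)n$ | $-1$ |

Each probe or spike that is not good is replaced by $0$.

Call a set *quadratic* if it or its complement has the form $\{f:\sum_j(c_jf_j+c_j'f_j^2)>c_0\}$. Such sets are halfspaces in the $2d$ variables $f_j,f_j^2$, so their VC-dimension is $O(d)$. By (F2) and Hoeffding's inequality, there is an outcome with two properties in each of the two random groups. Before replacement, all quadratic sets have frequency within $\delta^2/2$ of their probability. Moreover, at most a fraction $\delta^2/2$ of the group is replaced. Fix this outcome. Then:

> (∗) Among the probes, and among the spikes, every quadratic set has frequency within $\delta^2$ of its probability.

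Along the unit vector $\mathbf 1/\sqrt d$, the negative points have coordinate at most $\omega a$, and the positive points at least $(1-\omega)a$. Equality holds only for the two single points in the table, which are at distance $(1-2\omega)a$. They are therefore the only support vectors, and $\gamma=(1-2\omega)a/2$. Since $B^2\le1+\omega$ and $5\omega\le1/20$,
$$\frac{B^2}{\gamma^2}\le\frac{4(1+\omega)}{a^2(1-2\omega)^2}\le\frac4{a^2(1-5\omega)}\le17h\le\kappa^2.\tag{5}$$

Put $D=(1+\epsilon)/(1-5\omega)$ and $\epsilon'=D-1$. Direct calculation gives $D/\epsilon'=A/(1+\delta/(1+\epsilon))$. Hence
$$Ae^{-\delta}\le D/\epsilon'\le A.\tag{6}$$

*Step 2: the $h$ heaviest features do not help the margin.* Let $R$ be an accurate selection of $r$ features, with witnesses $\tilde B,\tilde w,\tilde b,\tilde\gamma$. Put $s_j=(RR^T)_{jj}/d$ and $c=R\tilde w/\sqrt d$. Then $\tilde w^TR^Tx=c^Tf$. By the Cauchy–Schwarz inequality, every set $Q$ of indices satisfies
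$$\sum_{j\in Q}c_j\le\Big(\sum_{j\in Q}s_j\Big)^{1/2}.\tag{7}$$
Projecting the center of the ball onto the range of $R^T$ does not increase its distance to any $R^Tx_i$. So there is a $z\in\mathbb R^d$ with $\|f-z\|_s\le\tilde B$ for every retained $f$.

By (∗), a quadratic set of probe probability at least $3/32$ contains at least $12\delta n(3/32-\delta^2)>\delta n$ negative points. It therefore contains a retained negative point.

A probe satisfies $\mathbb E(c^Tf)^2=\|c\|^2$ and $\mathbb E(c^Tf)^4\le3\|c\|^4$. The Paley–Zygmund inequality and symmetry give $\Pr(c^Tf\ge\|c\|/2)\ge3/32$. So some retained negative point has $c^Tf\ge\|c\|/2$. Some copy of $a\mathbf 1$ is also retained. Adding their margin constraints gives
$$2\tilde\gamma\le a\sum_jc_j-\|c\|/2.$$

Let $H$ index the $h$ largest weights $s_j$. Then $a\sum_{j\in H}c_j\le a\sqrt h\,\|c\|=\|c\|/2$. By (7),
$$2\tilde\gamma\le a\Big(\sum_{j\notin H}s_j\Big)^{1/2}.\tag{8}$$
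In particular $r>h$. If $L=1$, then $r_0<h$ and we are done. Assume from now on that $L>1$.

*Step 3: the heaviest features still add to the radius.* Accuracy is unchanged when $R$ is multiplied by a positive scalar, so we may assume that $\sum_{j\notin H}s_j=1$. Then (8) gives $\tilde\gamma\le a/2$, and (5) gives $\tilde B^2\le D$.

A probe has $\langle f,z\rangle_s\le0$ with probability at least $1/2$, and in that case $\|f-z\|_s^2\ge\sum_js_j$. The last inequality defines a quadratic set, so some retained point satisfies it. Let $\theta=\max_{j\notin H}s_j$. We obtain
$$1+h\theta\le\sum_js_j\le D,\qquad\text{and hence}\qquad\theta\le\epsilon'/h\le\epsilon'/8.$$

Define $\pi_j=s_j$ outside $H$. Set $\pi_j=\theta$ on four indices of $H$, and $\pi_j=0$ on the rest of $H$. Then $\pi\le s$ and $\max_j\pi_j=\theta$. The total weight is $m=1+4\theta$, so $D-m=\epsilon'-4\theta\ge\epsilon'/2$.

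The four extra weights pay for the freedom to move the center:
$$\ln\frac D{D-m}-\frac{2\theta}{D-m}\ \ge\ \ln\frac D{\epsilon'}-\ln\Big(1-\frac{4\theta}{\epsilon'}\Big)-\frac{4\theta}{\epsilon'}\ \ge\ \ln A-\delta.\tag{9}$$
The last step uses (6). Again by (6),
$$\frac{m\theta}{(D-m)^2\,t_1}\le\frac{4D}{\epsilon'ht_1}\le\frac{4A}{ht_1}=\delta.\tag{10}$$

*Step 4: too many spikes leave the ball.* Suppose that $r\le r_0$, so that $rt_0\le\delta$. By Lemma 2, (9) and (10), a spike satisfies
$$\Pr\big(\|f-z\|_\pi^2>D\big)\ge\frac{\ln A-3\delta}L=\frac\delta{1-16\delta}.$$
No point of this quadratic set is retained, because $\pi\le s$ and $\tilde B^2\le D$. By (∗), the number of data points in it is at least
$$(1-14\delta)\,n\Big(\frac\delta{1-16\delta}-\delta^2\Big)\ge\big(\delta(1+2\delta)-\delta^2\big)n>\delta n.$$
This contradicts accuracy. ∎

### 4.2 Unsupervised Feature Selection attains the bound

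**Theorem 3.** *Let $\kappa\ge1$, $\epsilon>0$ and $0<\delta<1$. Every data matrix $X$ has a selection of at most*
$$30\,\kappa^2(8/\delta)^{12}A^{1/\delta+13}$$
*features that is $(\epsilon,\delta)$-accurate for all labelings with $B/\gamma\le\kappa$ at once. Algorithm 1, run to a random horizon, finds one with probability at least $\delta/3$, on an event that can be checked without the labels.*

*Proof.* Translate and scale the data so that the minimum enclosing ball is the unit ball, and then drop the zero columns. This does not affect accuracy. Set
$$\xi=\frac\delta{8A},\qquad\eta=\xi^3,\qquad\lambda=\frac{\xi^3}{\kappa^2},\qquad t_0=\frac{\kappa^2}{\xi^{12}},\qquad L=\Big(1+\frac1\delta\Big)(\ln A+\delta).$$
Let $K=XX^T/n$, so that $\operatorname{tr}K\le1$. Define
$$p_j=\frac{\|Xe_j\|^2}{\|X\|_F^2},\qquad v_j=\frac1{\sqrt n}(K+\lambda I)^{-1/2}Xe_j.$$
We regard the $v_j$ as vectors in the range of $K$. On that space, $M=K(K+\lambda I)^{-1}$ satisfies $0\prec M\preceq I$ and $\operatorname{tr}M\le1/\lambda$. Draw $T$ log-uniformly from $[t_0,t_0e^L]$, independently of the clocks, and run Algorithm 1.

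*Step 1: the radius.* Let $N_j(t)$ count the base rings up to time $t$ that choose $j$. These are independent Poisson processes of rates $p_j$, and they are independent of $T$. Since $\mu_j\ge p_j$,
$$\|R^Tx_i\|^2\le Y_i(T)+W_i,\qquad Y_i(t)=\frac1t\sum_j\frac{X_{ij}^2}{p_j}N_j(t),$$
where $W_i$ is the contribution of the barrier rings.

Let $D_1=(1+\epsilon)(1-4\xi)$. Then $D_1-1=\epsilon(1-\delta/2)$, and so $D_1/(D_1-1)\le Ae^\delta$. The mean of $Y_i(t)$ is $\|x_i\|^2\le1$. By (3),
$$\Pr(Y_i(T)>D_1)\le\frac1L\ln\frac{D_1}{D_1-1}\le\frac\delta{1+\delta}\le\delta-\frac{\delta^2}2.$$

A barrier ring that chooses $j$ adds at most $\|Xe_j\|^2/(nTp_j)\le1/T$ to the average $\frac1n\sum_iW_i$. This average therefore has expectation at most $\eta$. By Markov's inequality, the expected fraction of indices with $W_i>\xi$ is at most $\xi^2$.

Put $\tilde B^2=(1+\epsilon)(1-3\xi)$, which is at least $D_1+\xi$. Let $\phi$ be the fraction of indices with $\|R^Tx_i\|>\tilde B$. We have shown that
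$$\mathbb E\phi\le\delta-\delta^2/2+\xi^2.$$

*Step 2: a successful run.* Let $E_1$ be the event that $\sum_js_jv_jv_j^T\succeq M-\xi I$ fails. By Lemma 3,
$$\Pr(E_1)\le\frac3{\xi\sqrt{\lambda\eta t_0}}=3\xi^2.$$
Let $E_2$ be the event that there are more than $4T$ rings. Given $T$, the number of rings is Poisson with mean at most $2T$. Chebyshev's inequality gives $\Pr(E_2)\le1/(2t_0)\le\xi^2$.

The variable $\ell=\phi+\mathbf 1_{E_1}+\mathbf 1_{E_2}$ is computed without the labels, and $\mathbb E\ell\le\delta-\delta^2/2+5\xi^2$. Since $\xi^2\le\delta^2/64$, Markov's inequality gives
$$\Pr(\ell\le\delta-\xi^2)\ge\frac{\delta^2/2-6\xi^2}{\delta}\ge\frac\delta3.$$
Fix such a run. Then $\phi\le\delta-\xi^2$. Neither $E_1$ nor $E_2$ occurs, because $\ell<1$. The number of features is at most
$$4t_0e^L=4\kappa^2(8A/\delta)^{12}A^{1+1/\delta}e^{1+\delta}\le30\,\kappa^2(8/\delta)^{12}A^{1/\delta+13}.$$

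*Step 3: the margin, for every labeling.* Multiply $\sum_js_jv_jv_j^T\succeq M-\xi I$ on both sides by $(K+\lambda I)^{1/2}$. This gives
$$(1-\xi)XX^T\preceq XRR^TX^T+n\xi\lambda I\tag{11}$$
on the range of $K$. Since $X^T$ vanishes on the orthogonal complement, (11) holds on all of $\mathbb R^n$.

Take any labeling with $\gamma\ge1/\kappa$. Let $(w,b)$ be its optimal hyperplane, with $\|w\|=1$. By (11) and (F3), there are vectors $\tilde w$ and $g$ with $\|\tilde w\|^2+\|g\|^2\le1$ and
$$\sqrt{1-\xi}\,Xw=XR\tilde w+\sqrt{n\xi\lambda}\,g.$$
The last term has squared norm at most $n\xi\lambda\le n\xi^4\gamma^2$. So at most $\xi^2n$ of its entries exceed $\xi\gamma$ in absolute value.

Put $\tilde b=\sqrt{1-\xi}\,b$ and $\tilde\gamma=(\sqrt{1-\xi}-\xi)\gamma>0$. Every other index satisfies $y_i(\tilde w^TR^Tx_i+\tilde b)\ge\tilde\gamma$. Moreover $\tilde\gamma^2\ge(1-3\xi)\gamma^2$, so $\tilde B^2/\tilde\gamma^2\le(1+\epsilon)/\gamma^2$. At most $(\phi+\xi^2)n\le\delta n$ points are not retained. ∎

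### 4.3 The fraction of points lost at a given budget

**Corollary 4.** *Fix $\epsilon>0$.*

*(a) For $\kappa\ge12$, let $\delta^*$ be the infimum of those $\delta$ with $r_{\rm sup}(\kappa,\epsilon,\delta)\le r$. As $r/\kappa^2\to\infty$,*
$$\delta^*=(1+o(1))\,\frac{\ln(1+1/\epsilon)}{\ln(r/\kappa^2)}.$$
*The same holds for $r_{\rm uns}$.*

*(b) There are a constant $c_\epsilon>0$ and data sets of arbitrarily large rank $\rho$, with two support vectors and $B/\gamma\le12$, that have the following property. Every $(\epsilon,\delta)$-accurate selection of at most $c_\epsilon\,\rho/\ln^5\rho$ features has $\delta\ge(1-o(1))\ln(1+1/\epsilon)/\ln\rho$.*

*Proof.* By Theorem 1, both $\ln(r_{\rm sup}/\kappa^2)$ and $\ln(r_{\rm uns}/\kappa^2)$ equal $(\ln A)/\delta+O_\epsilon(\ln(1/\delta))$. Both are nonincreasing in $\delta$. Inverting this relation gives (a).

For (b), apply Theorem 2 with $\kappa=12$ and with a parameter $\delta_0\to0$ in place of $\delta$. Then $\delta_0=(1+o(1))\ln A/\ln r_*$ and $\rho\le d=O_\epsilon(r_*\ln^5r_*)$. By [1], some selection of $O_\epsilon(\rho)$ features retains every point, so $r_*=O_\epsilon(\rho)$. Hence $\ln\rho=(1+o(1))\ln r_*$ and $r_*\ge c_\epsilon\,\rho/\ln^5\rho$. A selection of at most $r_*$ features can be $(\epsilon,\delta)$-accurate only if $\delta>\delta_0$. ∎

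## 5 Conclusions

The rank in the guarantee of [1] cannot be replaced by the number of support vectors. It can be removed entirely by discarding a fraction $\delta$ of the points. The number of features then needed is $\kappa^2(1+1/\epsilon)^{1/\delta}$, up to polynomial factors in $1/\delta$ and $1+1/\epsilon$, with or without labels. Within the range of Theorem 1, a budget of $\kappa^2\,\mathrm{poly}(1/\delta)$ features suffices exactly when $\epsilon=\Omega(1/(\delta\log(1/\delta)))$.

Our results are worst-case statements about the geometry of separable training data. We leave open the exact polynomial factor in Theorem 1, and the corresponding question for the soft-margin objective.
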